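# On End-to-End Congestion Control in a Back-Pressure Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moallemi and Shah proved that α-fair rate control, combined with α-weighted back-pressure scheduling, is throughput optimal in a model that tracks flows and packets together. Their sources observe only the first queue on a route. An end-to-end protocol observes instead how many of its packets remain undelivered. We ask what happens when the same rate rule is driven by this second signal. We assume Poisson flow arrivals, geometric file sizes, fixed routes with separate queues for each flow type, and a rate cap of at least one packet per slot.

If routes have at most $K$ hops, the system is positive recurrent at every load below $K^{-\alpha/(1+\alpha)}$. In the worst case over networks and file sizes, this threshold is sharp up to a very large absolute constant. The matching examples have interference constraints and large files, and they are transient at loads that tend to zero as $K$ grows. In particular, classical back-pressure guarantees a fraction $\Theta(1/\sqrt K)$ of capacity. If back-pressure is replaced by the proportional scheduler, the same end-to-end rule is stable at every load below one.

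**Keywords:** flow-level model, packet-level model, congestion control, back-pressure, instability, proportional scheduler.

## 1. Introduction

A congestion controller and a packet scheduler communicate through queue lengths. The scheduler lets queues grow where resources are scarce, and the controller reads this growth as a price. Whether the two work well together therefore depends on which queues the controller reads.

In the joint flow- and packet-level model of Moallemi and Shah [13], it reads the *ingress queue*. If $N$ flows share a route whose first queue holds $Q$ packets, they send at total rate $\min\{C,N/Q\}$, where $C$ is a rate cap. Packets are scheduled by back-pressure, with queue lengths raised to a power α. The resulting system is stable whenever its load is below one.

An end-to-end transport protocol has different information. Acknowledgements tell it the number $I$ of packets *in flight*, which is the sum of its queue lengths along the route. They do not tell it where those packets are. This suggests a question:

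> Does throughput optimality survive if the rule $\min\{C,N/Q\}$ is replaced by $\min\{C,N/I\}$?

The change looks harmless. Under back-pressure the ingress queue is essentially the longest on its route, so the two signals differ by a bounded factor. A fixed factor would only change the weights in the fairness criterion. The factor is not fixed, however: it depends on where the route is congested.

We answer the question for the model of [13], with separate queues for each flow type and $C\ge1$. There are three results.

1. With routes of at most $K$ hops, the system is stable at every load below $K^{-\alpha/(1+\alpha)}$ (Theorem 3). Consequently, a fixed underloaded network is stable for all sufficiently small α.

2. This guarantee is optimal up to an absolute constant, uniformly in $K$ and α (Theorem 4 and Corollary 5). For every α, there are networks with pairwise interference constraints that are transient at arbitrarily low load, once mean file sizes are large enough. The constant we obtain is $10^{16}$, so the construction determines the exponent but says nothing about short routes.

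3. The loss can be removed by changing the scheduler. With the proportional scheduler, the end-to-end rule is stable at every load below one (Theorem 9).

None of these results assumes a separation of time scales.

Sections 2 and 3 define the model and the policies, and Section 4 gives the fluid model. Sections 5, 6 and 7 prove the three results in turn. Section 8 lists open questions.

### 1.1 Literature Review

Back-pressure is due to Tassiulas and Ephremides [17], and utility-based rate control to Kelly, Maulloo and Tan [10]. Bonald and Massoulié [2] proved flow-level stability of α-fair allocations. Lin, Shroff and Srikant [11] removed the time-scale separation assumption in a model without packet queues, and [13] included those queues. The Lyapunov function in Section 5 is a reweighting of the one in [13].

Ghaderi, Ji and Srikant [8] proved that back-pressure with logarithmic weights is stable under general bounded-window control based on the ingress queue. Their argument uses the insensitivity of the logarithm to bounded factors. The improvement of Theorem 3 as $\alpha\to0$ has the same cause.

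Seferoglu and Modiano [16] describe an incompatibility between TCP and back-pressure and modify the scheduler to address it. Andrews and Slivkins [1] construct oscillations for persistent TCP-like sessions in fluid networks of FIFO and priority servers. These are the closest negative results that we know. They do not determine the load that can be guaranteed when flows arrive and depart.

Our construction uses mutual blocking of the kind found by Rybko and Stolyar [15] and, in closed networks, by Harrison and Nguyen [9]. Diluting a scheduling weight over many queues is a device used by Bramson, D'Auria and Walton [5] for maximum weight scheduling without back-pressure. Here the dilution is produced by back-pressure itself, which stores packets at every hop upstream of a bottleneck (see Bui, Srikant and Stolyar [6]).

For exogenous packet arrivals, stability of the proportional scheduler was studied by Walton [18] and by Bramson, D'Auria and Walton [4], building on entropy arguments of Bramson [3] and Massoulié [12]. The network part of our Lyapunov function in Section 7 comes from that work. We add a term for the sources, in the spirit of the passivity method of Wen and Arcak [19].

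## 2. Network Model

We use the model of [13], in the case where distinct flow types do not share a queue. They may still share physical links, since this is expressed through the scheduling constraints. Throughout, $|\cdot|$ is the $\ell_1$ norm.

### 2.1 Network Structure

There is a finite set $\mathcal F$ of flow types. Packets of type $f$ visit the queues $(f,1),\dots,(f,K_f)$ in order and are then delivered. We assume $K_f\le K$, and write $\mathcal E$ for the set of all queues.

The feasible schedules form a set $\mathcal S\subset\{0,1\}^{\mathcal E}$, and we identify a schedule with the set of queues it serves. Subsets of schedules are schedules, and each queue belongs to at least one. Let $\Lambda$ be the convex hull of $\mathcal S$.

### 2.2 Dynamics: Flow-Level

Type $f$ flows arrive in an independent Poisson stream of rate $\nu_f>0$, and $N_f(t)$ of them are present at time $t$. Together they inject packets into queue $(f,1)$ with stochastic intensity $X_f(t)$. Each injected packet is, independently, the last of its flow with probability $\mu_f\in(0,1)$. In that case $N_f$ decreases by one.

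Put $\rho_f=\nu_f/\mu_f$ and $\lambda_{(f,k)}=\rho_f$. The *load* of the network is
$$\ell=\min\{a>0:\ \lambda/a\in\Lambda\}.$$
This is the effective load of [13]. No policy is stable when $\ell>1$.

### 2.3 Dynamics: Packet-Level

At each integer time a schedule of nonempty queues is selected, and each of its queues forwards one packet. Let $Q_{f,k}(t)$ be the length of queue $(f,k)$, with $Q_{f,K_f+1}=0$. The number of type $f$ packets in flight is
$$I_f(t)=\sum_{k=1}^{K_f}Q_{f,k}(t).$$

## 3. End-to-End Control Policies

### 3.1 Control: Rate Allocation

Fix a cap $C\ge1$, so that $\ell<1$ implies $\rho_f<C$. We use the *end-to-end rule*
$$X_f=\min\{C,\ N_f/I_f\}\ \text{ if }N_f>0,\qquad X_f=0\ \text{ if }N_f=0, \tag{1}$$
where $N_f/0=\infty$. This is the solution of the α-fair utility problem of [13] when the price $Q_{f,1}^\alpha$ is replaced by $I_f^\alpha$. For $K=1$ the two rules coincide.

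### 3.2 Control: Scheduling

For $\alpha>0$, the *back-pressure-α scheduler* gives queue $(f,k)$ the weight
$$w_{f,k}(Q)=Q_{f,k}^\alpha-Q_{f,k+1}^\alpha$$
and selects a schedule of maximum total weight. Ties are broken by any fixed, possibly randomized, function of the current state.

The *proportional scheduler* selects a random schedule with mean $\sigma(Q)$. Here $\sigma(q)$ is the unique maximizer of $\sum_{e:q_e>0}q_e\log\sigma_e$ over those $\sigma\in\Lambda$ that vanish on empty queues. The map σ is invariant under scaling of $q$. In addition,
$$\text{if } q_e>0,\text{ then }\sigma_e\text{ is continuous at }q\text{ and }\sigma_e(q)\ge q_e/|q|. \tag{2}$$
These standard facts are checked in Appendix A.

Let $Y(t)=(N(t^-),Q(t^-))$. Under either scheduler, $Y$ sampled at integer times is a Markov chain. Its state space $\mathcal X$ is taken to be the set of states reachable from the empty state.

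From any state there is a positive probability that all flows finish and all packets drain before another flow arrives. For back-pressure this uses the fact that the last nonempty queue of a route has positive weight. The chain is therefore irreducible on $\mathcal X$. We call the system *stable* if this chain is positive recurrent.

## 4. Fluid Model

### 4.1 Fluid Model Equations

Call a queue *free* if adding it to any schedule gives a schedule.

**Definition 1 (Fluid Model Solution).** Consider a nonnegative Lipschitz path $y(t)=(n(t),q(t))$, together with measurable rates $x_f(t)\in[0,C]$ and $s_\pi(t)\ge0$ such that $\sum_{\pi\in\mathcal S}s_\pi=1$. Write
$$d=\sum_\pi s_\pi\pi,\qquad d_{f,0}=x_f,\qquad i_f=\sum_kq_{f,k}.$$
The path is a *fluid model solution* if the following hold for almost every $t$.

- **(F1)** $\dot n_f=\mu_f(\rho_f-x_f)$ and $\dot q_{f,k}=d_{f,k-1}-d_{f,k}$.
- **(F2)** $x_f=\min\{C,n_f/i_f\}$ whenever $(n_f,i_f)\ne(0,0)$.

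Under back-pressure-α we also require:

- **(F3)** $s_\pi=0$ unless π has maximum weight for the weights $w(q)$.
- **(F4)** $q_{f,k}\ge q_{f,k+1}$, with equality if $1<k<K_f$ and $(f,k)$ is free.

Under the proportional scheduler we require instead:

- **(F5)** $d_e=\sigma_e(q)$ whenever $q_e>0$.

Statements about rates and derivatives are understood almost everywhere. In this sense, a nonnegative Lipschitz function has derivative zero wherever it vanishes.

### 4.2 Formal Statement

The next two lemmas hold for both schedulers. They follow the usual fluid limit method [7, 13], and are proved in Appendix A.

**Lemma 1.** *Given $B,T,\eta>0$, there are $c,r_0>0$ with the following property. If $r\ge r_0$ and $Y(0)\in\mathcal X$ satisfies $|Y(0)|\le Br$, then with probability at least $1-e^{-cr}$ there is a fluid model solution $y$ with*
$$\sup_{0\le t\le T}|Y(rt)/r-y(t)|\le\eta .$$

**Lemma 2.** *If there is a time $T$ such that every fluid model solution with $|y(0)|\le2$ vanishes from time $T$ onwards, then the system is stable.*

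## 5. System Stability

For the rest of the paper, put
$$\theta=K^{\alpha/(1+\alpha)}.$$

**Theorem 3.** *A network with routes of at most $K$ hops, operated with rule (1) and back-pressure-α, is stable if $\ell<1/\theta$.*

*Proof.* Along a fluid model solution, define
$$W=\frac1{1+\alpha}\Big(\theta^{-\alpha}\sum_f\frac{n_f^{1+\alpha}}{\mu_f\rho_f^\alpha}+\sum_eq_e^{1+\alpha}\Big).$$
The weights telescope along each route, and $\lambda/\ell\in\Lambda$. Hence (F3) gives
$$\sum_ed_ew_e\ge\ell^{-1}\sum_f\rho_fq_{f,1}^\alpha .$$
With $\xi_f=x_f/\rho_f$, it follows from (F1) that $\dot W\le\sum_f\rho_f\Delta_f$, where
$$\Delta_f=\Big(\frac{n_f}{\theta\rho_f}\Big)^{\alpha}(1-\xi_f)+q_{f,1}^\alpha\Big(\xi_f-\frac1\ell\Big).$$

We claim that
$$\Delta_f\le-(1/\ell-\theta)\,q_{f,1}^\alpha. \tag{3}$$
This is trivial if $n_f=i_f=0$. Otherwise (F2) applies, and (F4) gives $q_{f,1}\le i_f\le Kq_{f,1}$. There are three cases.

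- If $\xi_f\le1$, the cap is inactive, so $n_f/\rho_f=\xi_fi_f\le Kq_{f,1}$. Since $(K/\theta)^\alpha=\theta$, the first term of $\Delta_f$ is at most $\theta(1-\xi_f)q_{f,1}^\alpha$. Now use $\theta(1-\xi_f)+\xi_f\le\theta$.
- If $1<\xi_f\le\theta$, the first term is nonpositive and (3) is immediate.
- If $\xi_f>\theta$, then $n_f/\rho_f\ge\xi_fi_f\ge\theta q_{f,1}$. The first term is at most $(1-\xi_f)q_{f,1}^\alpha$, so $\Delta_f\le(1-1/\ell)q_{f,1}^\alpha$.

This proves (3). Next, if $R\ge CK$ and $n_f>Rq_{f,1}$, then $x_f=C$ and
$$\Delta_f\le n_f^\alpha\big[-(\theta\rho_f)^{-\alpha}(C/\rho_f-1)+R^{-\alpha}C/\rho_f\big].$$
Fix $R$ so large that every such bracket is negative. Using (3) when $n_f\le Rq_{f,1}$, we obtain $\Delta_f\le-c_1\max\{n_f,q_{f,1}\}^\alpha$ in all cases, for some $c_1>0$.

By (F4), it follows that $\dot W\le-c_2W^{\alpha/(1+\alpha)}$ for some $c_2>0$. Thus $W$ reaches zero in a time bounded in terms of $W(0)$, and stays there. Lemma 2 completes the proof. ∎

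## 6. System Instability

**Theorem 4.** *Suppose that $\theta\ge10^{16}$. There is a network with $K$-hop routes, whose schedules are the independent sets of a graph, and there are offered loads $\rho_f$ with*
$$\ell\le10^{13}/\theta,$$
*such that the following holds. For all sufficiently small $\mu>0$, if $\mu_f=\mu$ and $\nu_f=\mu\rho_f$ for every $f$, then the chain is transient under rule (1) and back-pressure-α. This is so for every tie-breaking rule.*

**Definition 2 (Guaranteed Load).** Let $\ell^*(K,\alpha)$ be the supremum of those $a\le1$ for which every network with routes of at most $K$ hops and load below $a$ is stable under rule (1) and back-pressure-α.

Theorems 3 and 4, together with the trivial bound $\ell^*\le1$, give the following.

**Corollary 5.** *For all $K\ge1$ and $\alpha>0$,*
$$K^{-\alpha/(1+\alpha)}\ \le\ \ell^*(K,\alpha)\ \le\ 10^{16}\,K^{-\alpha/(1+\alpha)}.$$

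The idea of the construction is as follows. There are $M$ types, which could all be served together at a rate independent of $M$. At a typical time, one type has its packets near its ingress, where they carry a weight of order one on the fluid scale. Almost all the other types are blocked at their last hop.

A blocked type has at most order $M$ packets in flight, and back-pressure spreads them over $K$ queues. The blocked hops therefore have total weight at most of order $M(M/K)^\alpha$. When $M$ is a small multiple of θ, this is too little to obtain service. Their sources still count all the packets, and slow down. The favored position passes from one type to the next, and each type receives throughput $O(1/M)$.

### 6.1 The Network

Set
$$m=600,\qquad H=32m,\qquad M=\lfloor\theta/(21m^2)\rfloor,\qquad L=K-m.$$
Since $\theta\ge10^{16}$ and $K\ge(21m^2M)^{1+1/\alpha}$, we have
$$M\ge2000m^2,\qquad L\ge20m^2M(2mM)^{1/\alpha}. \tag{4}$$

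The types are the integers modulo $M$, and each has $K$ queues. The first $m$ are its *entry queues*, and the last is its *exit queue*. A set of queues is a schedule if it contains no conflicting pair. The conflicts are as follows:

- Any two entry queues of the same type conflict.
- The exit queue of type $h$ conflicts with all entry queues of every type $g\notin\{h-1,h\}$.

Every type has offered load $\rho=1000/M$. For each $k\le m$, the queues $(g,k)$ of all types form a schedule. So does the set of all queues beyond position $m$. Therefore
$$\ell\le(m+1)\rho\le10^{13}/\theta .$$

The queues in positions $m+1,\dots,K-1$ are free. By (F4), the last $L$ queues of type $g$ thus have a common fluid length $v_g$. Define the *entry work*
$$u_g=\sum_{k=1}^m(m+1-k)\,q_{g,k},$$
and let $b_g=\sum_{k\le m}d_{g,k}\in[0,1]$. By (F1),
$$\dot u_g=mx_g-b_g,\qquad \frac{di_g}{dt}=x_g-d_{g,K},\qquad|\dot v_g|\le1/L. \tag{5}$$
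Since queue lengths are nonincreasing along a route,
$$\frac m2\sum_{k\le m}q_{g,k}\ \le\ u_g\ \le\ \min\{m\,i_g,\ m^2q_{g,1}\}. \tag{6}$$
Call type $g$ *loaded* if $u_g\ge1$.

**Lemma 6.** *Suppose that $q$ satisfies (F4) and that $i_h\le20M$ for all $h$. If $g$ is loaded, then every maximum weight schedule contains an entry queue of $g$. Hence it contains no exit queue other than those of $g$ and $g+1$.*

*Proof.* By (4), $v_h^\alpha\le(20M/L)^\alpha\le m^{-2\alpha}/(2mM)$. The exit queues therefore have total weight at most $m^{-2\alpha}/(2m)$.

By (6), $q_{g,1}\ge m^{-2}$. The entry weights of $g$ sum to $q_{g,1}^\alpha-v_g^\alpha>m^{-2\alpha}/2$, so one of them exceeds $m^{-2\alpha}/(2m)$. A schedule with no entry queue of $g$ is strictly improved by deleting all its exit queues and adding this one. ∎

**Definition 3 (Phase).** A state is *in phase* 0 if:

- **(P1)** $u_{-1}\ge m^2/9$ and $i_{-1}\le6m$.
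- **(P2)** $i_0\le H+1$, and $u_g\le2$ for $0\le g\le M-2$.
- **(P3)** $(M-1-g)M\le i_g^2\le170M(2M-g)$ for $1\le g\le M-2$.

It is *in phase* $j$ if these conditions hold after each type $g+j$ is renamed $g$.

The next lemma is the main step. Its proof is in Section 6.3.

**Lemma 7.** *Suppose that a fluid model solution starts in phase 0, and that $1\le n_g\le2$ for all $g$ on $[0,41M]$. Then there is $T\in[0.9M,41M]$ such that:*

1. *only the types $-1$, $0$ and $1$ deliver packets during $[0,T]$;*
2. *$y(T)$ is in phase 1, and each defining inequality holds with slack at least 1.*

### 6.2 Proof of Theorem 4

Let $G$ be the set of nonnegative states in phase 0 with $1.2\le n_g\le1.8$ for all $g$. It is bounded. Let $G_\eta$ be the set of $y\in G$ such that every nonnegative state within distance η of $y$ lies in $G$. Write $\nu=\mu\rho$.

*One fluid cycle.* Take μ so small that $41M^2\mu C\le0.2$. Since $|\dot n_g|\le\mu C$, a fluid model solution starting in $G$ has $1\le n_g\le2$ on $[0,41M^2]$. Apply Lemma 7 a total of $M$ times, using the cyclic symmetry. The solution returns to phase 0, with slack 1, at a time $T\in[0.9M^2,41M^2]$.

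Each type delivers during at most three of these $M$ steps, at rate at most one. Also $i_g(T)\le20M$. Hence
$$\int_0^Tx_g\,dt\le123M+20M\le0.16\,\rho T,$$
and so $0.84\,\nu T\le n_g(T)-n_g(0)\le\nu T$. With $\kappa=1+\frac23\nu T$, this gives
$$1.2\kappa+0.04\,\nu T\le n_g(T)\le1.8\kappa-0.2\,\nu T .$$

As $\mu\to0$ we have $\kappa\to1$ uniformly. For all small μ, therefore, $q(T)/\kappa$ satisfies (P1)–(P3) with slack $1/2$. Fix such a μ. There is then $\eta\in(0,1/2)$, independent of the solution, such that
$$y(T)/\kappa\in G_{3\eta}. \tag{7}$$

*Reaching the cycle.* We show that, after decreasing η if necessary, $\mathcal X$ meets $rG_\eta$ for arbitrarily large $r$.

Starting from the empty state, the following has positive probability. During the first slot, each type acquires $\lfloor1.5r\rfloor$ flows, and each of the types $1,\dots,M-2$ injects $\lfloor Mr\rfloor$ packets, with no flow departing. There are then no arrivals or injections for $\lfloor(mM-1)r\rfloor$ slots.

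Choose one such path for each $r$. By the compactness argument of Appendix A, a subsequence of the scaled queue paths converges to a limit that satisfies (F3), (F4) and (5) with $x=0$. For $1\le g\le M-2$ we have $u_g(0)=mM$. Lemma 6 shows that $u_g(t)=mM-t$ up to time $mM-1$. It also shows that nothing is delivered, because at least three types are loaded. At the end, $u_g=1$ and $i_g=M$ for these types.

In one further slot, let type $-1$ inject $\lfloor mr\rfloor$ packets, again with no flow departing. The limiting state now has $u_{-1}=m^2$, $i_{-1}=m$, $u_0=i_0=0$, and $n_g=1.5$ for all $g$. It satisfies every inequality defining $G$ strictly, which proves the claim.

*Transience.* Suppose that $Y(0)\in rG_\eta$ with $r$ large. Apply Lemma 1 with horizon $41M^2+1$ and accuracy η. The approximating fluid model solution starts in $G$, so (7) applies to it. Taking $\tau=\lceil rT\rceil$ shows that, with probability at least $1-e^{-cr}$, there is an integer $\tau\ge0.9M^2r$ such that
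$$Y(\tau)\in\big(r+\tfrac23\nu\tau\big)G_\eta$$
and the empty state is not visited up to time τ.

Restart at the first such τ, with the new scale $r+\frac23\nu\tau\ge(1+0.6\nu M^2)r$. By the strong Markov property, the probability of never visiting the empty state is at least
$$1-\sum_{j\ge0}\exp\big(-cr(1+0.6\nu M^2)^j\big).$$
This is positive for large $r$. The chain is irreducible, so it is transient. ∎

### 6.3 Proof of Lemma 7

We work on $[0,41M]$. By (F2), the derivative of $i_g^2$ is at most $2n_g\le4$. Together with (P1)–(P3), this gives $i_g\le20M$ throughout. So Lemma 6 applies, and $b_g=1$ whenever $g$ is loaded.

Two consequences will be used repeatedly. If $u_g>2m^2$, then $i_g>2m$ by (6), and so $mx_g<1$. Hence
$$u_g(t)\le\max\{u_g(0),\,2m^2\}. \tag{8}$$
If $i_g\ge H$ on $[s,t]$, then $mx_g\le1/16$ there. Hence
$$u_g(t)\le\max\{1,\ u_g(s)-\tfrac{15}{16}(t-s)\}. \tag{9}$$

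Call type $g$ *quiet* if $i_g\ge H$ and $u_g\le2$. Call type $h$ *clear* on an interval if, at every time in it, all types other than $h-1$ and $h$ are quiet, and at least one of $h-1$ and $h$ is loaded.

Quiet types still inject packets, and serving their entry queues blocks the exit of $h$. The next lemma bounds this interference independently of $M$. The reason is that the scheduler serves almost all of the quiet types simultaneously.

**Lemma 8.** *In the setting of Lemma 7, if $h$ is clear on $[s,t]$, then*
$$i_h(t)\le6+\max\Big\{i_h(s)-\frac{t-s}2,\ \ \frac{2u_h(t)}m,\ \ 8\Big\}.$$

*Proof.* Let $a$ be the last time in $[s,t]$ at which $v_h=0$ or $i_h\le8$, and put $a=s$ if there is none. On $(a,t]$, the exit queue of $h$ has positive weight and $x_h\le1/4$.

Let $U$ be the set of types outside $\{h-2,h-1,h,h+1\}$. Let β be the sum of $s_\pi$ over the schedules that contain a positive-weight entry queue of some type in $U$. A maximum weight schedule that omits the exit of $h$ must contain a positive-weight queue in conflict with it. Thus, on $(a,t]$,
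$$1-d_{h,K}\le\beta+b_{h-2}+b_{h+1}. \tag{10}$$
The types $h-2$ and $h+1$ are quiet. By (5), each of the last two terms therefore has integral at most $2+(t-a)/16$ over $[a,t]$.

To bound β, define for $g\in U$
$$z_g=u_g-\tfrac12m(m+1)v_g=\sum_{k\le m}(m+1-k)(q_{g,k}-v_g)\in[0,2].$$
By (F4), $z_g>0$ exactly when some entry queue of $g$ has positive weight.

Consider a maximum weight schedule counted in β. By Lemma 6, it also contains an entry queue of $h-1$ or $h$. Neither of these types is adjacent modulo $M$ to a type in $U$, so the schedule contains no exit queue. By maximality, it then contains an entry queue of every $g\in U$ with $z_g>0$.

It follows that $b_g\ge\beta$ whenever $z_g>0$. In that case (4) and (5) give
$$\dot z_g\le\frac1{16}+\frac{m^2}L-\beta\le\frac18-\beta .$$
Hence $Z=\max_{g\in U}z_g$ satisfies $\dot Z\le1/8-\beta$ where $Z>0$. The same holds where $Z=0$, since there $\beta=0$ and $\dot Z=0$. Integrating,
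$$\int_a^t\beta\le2+(t-a)/8 .$$

Substituting these bounds in (10), we get $\int_a^td_{h,K}\ge\frac34(t-a)-6$. Therefore
$$i_h(t)\le6+i_h(a)-(t-a)/2 .$$
This proves the lemma if $a=s$ or $i_h(a)\le8$. In the remaining case $v_h(a)=0$. Then (6) and $\dot u_h\ge-1$ give
$$i_h(a)\le\frac{2u_h(a)}m\le\frac{2u_h(t)}m+\frac{2(t-a)}m ,$$
and the lemma follows because $2/m\le1/2$. ∎

We now prove Lemma 7. Since $M>H^2$, (P3) gives $i_g(0)>H$ for $1\le g\le M-2$. Let $T$ be the first time at which one of these $i_g$ equals $H$, or $41M$ if that is earlier. By (9), all these types are quiet on $[0,T]$.

*Step 1: type 0 becomes loaded in time.* Put $t_0=65m$. For $t\le t_0$ we have $u_{-1}(t)\ge m^2/9-t\ge1$. Let $[0,T']$ be the largest initial subinterval of $[0,T]$ on which, at each time, type $-1$ or type 0 is loaded. Then $T'\ge\min\{T,t_0\}$, and type 0 is clear on $[0,T']$.

By Lemma 8 and (P2),
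$$i_0(t)\le14+2u_0(t)/m\qquad\text{for }2H+2\le t\le T'. \tag{11}$$
If $u_0\le m^2/8$ at such a time, then $i_0\le m/2$. So $x_0\ge2/m$ and $\dot u_0\ge1$. Therefore
$$u_0(t)\ge\min\{t-2H-2,\ m^2/8\}\qquad\text{for }2H+2\le t\le T'. \tag{12}$$
The right side exceeds 1 when $t\ge t_0$. By continuity, $T'=T$.

Lemma 6 now gives assertion 1. In particular, $i_g$ is nondecreasing on $[0,T]$ for $2\le g\le M-2$. Thus either $T=41M$ or $i_1(T)=H$. Since $i_1(0)\ge M-2$ and $i_1$ falls at rate at most one, in both cases
$$T\ge M-2-H\ge0.9M .$$

*Step 2: type $-1$ becomes quiet.* Type 0 is loaded on $[t_0,T]$, so type $-1$ delivers nothing there. Consequently $i_{-1}$ grows at rate at least $\min\{1,1/i_{-1}\}$, and
$$i_{-1}(t)^2\ge2(t-t_0-1)\qquad\text{for }t_0+1\le t\le T. \tag{13}$$
Hence $i_{-1}\ge H$ on $[513m^2,T]$. By (P1), (6) and (8), $u_{-1}\le6m^2$ throughout. Then (9) gives $u_{-1}\le1$ on $[t_1,T]$, where $t_1=520m^2<0.9M$.

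*Step 3: type 1 drains.* By Steps 1 and 2, type 1 is clear on $[t_1,T]$. Since $u_1\le2$, Lemma 8 yields
$$H\le i_1(T)\le6+\max\{20M-(T-t_1)/2,\ 8\}.$$
As $H>14$, we obtain $T\le t_1+40M<41M$. Thus $i_1(T)=H$.

*Step 4: the state is in phase 1.* By (8), (11) and (12), we have $u_0(T)\ge m^2/8$ and $i_0(T)\le4m+14$. This gives (P1) for phase 1.

By (9) and Step 2, $u_g(T)\le1$ for all $g\ne0$. Together with $i_1(T)=H$, this gives (P2).

For $2\le g\le M-2$, the derivative of $i_g^2$ equals $2n_g\in[2,4]$. So $i_g^2$ has increased by an amount between $1.8M$ and $164M$. Renaming $g$ as $g-1$ raises the lower bound in (P3) by $M$ and the upper bound by $170M$, so (P3) holds for these types.

Finally, type $-1$ is renamed $M-2$, for which (P3) requires $M\le i_{-1}^2\le170M(M+2)$. By (13) and (P1),
$$M+1\le i_{-1}(T)^2\le36m^2+164M .$$
Every required inequality holds with slack at least 1. ∎

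## 7. Proportional Scheduling

We now keep the end-to-end rule and change the scheduler.

**Theorem 9.** *Every network of Section 2 with $\ell<1$ is stable under rule (1) and the proportional scheduler.*

Define
$$\Phi(q)=\max_{\sigma\in\Lambda}\sum_{e:q_e>0}q_e\log(\sigma_e/\lambda_e).$$
By (2), Φ is continuous. Since $\lambda/\ell\in\Lambda$, we have $\Phi(q)\ge|q|\log(1/\ell)$.

The next lemma shows that the growth of Φ is controlled by the injection rates and the changes in the in-flight counts. These are the quantities that rule (1) ties together.

**Lemma 10.** *Suppose that $\ell<1$. Along a fluid model solution for the proportional scheduler, $\Phi(q(t))$ is differentiable almost everywhere, and its increments are at most the integral of its derivative. At almost every time at which all $x_f>0$,*
$$\frac{d\Phi}{dt}\le\sum_f\frac{di_f}{dt}\log\frac{x_f}{\rho_f}-\frac1{2C}\sum_f\sum_{k=1}^{K_f}(d_{f,k-1}-d_{f,k})^2 .$$

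### 7.1 Proof of Theorem 9

Consider a fluid model solution with $|y(0)|\le2$, and note that $\nu_f<1$. Whenever $\nu_fi_f/4-n_f$ is positive we have $x_f<\nu_f/4$, and its derivative is at most
$$\nu_fx_f/4+\mu_fx_f-\nu_f\le-\nu_f/2 .$$
Its initial value is at most $\nu_f/2$. Therefore
$$i_f(t)\le4n_f(t)/\nu_f\qquad\text{for }t\ge1. \tag{14}$$
We work from time 1 onwards. If $n_f>0$ then $x_f>0$ by (F2), and if $n_f=0$ then $x_f=\rho_f$ by (F1). So the inequality of Lemma 10 holds almost everywhere.

Define $\Psi_f(0,0)=0$ and, for $n>0$,
$$\Psi_f(n,i)=n\int_{i/n}^{1/\rho_f}\log\frac{\min\{C,1/s\}}{\rho_f}\,ds .$$
The integrand is positive below $1/\rho_f$ and negative above it. Hence $\Psi_f\ge0$, and $\Psi_f(n,0)>0$ for $n>0$. With $x=\min\{C,n/i\}$, differentiation gives
$$\partial_i\Psi_f=-\log\frac x{\rho_f},\qquad\partial_n\Psi_f=\frac1{\rho_f}-\frac1x .$$
These derivatives are bounded on the cone (14), so $\Psi_f$ is Lipschitz there. By (F1),
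$$\frac d{dt}\Psi_f(n_f,i_f)=-\frac{di_f}{dt}\log\frac{x_f}{\rho_f}-\frac{\mu_f(x_f-\rho_f)^2}{\rho_fx_f}. \tag{15}$$
This also holds where $n_f=0$, since both sides then vanish.

Let $V=\Phi(q)+\sum_f\Psi_f(n_f,i_f)$, which is positive except at the zero state. When (15) is added to Lemma 10, the logarithmic terms cancel. Put $\mu_*=\min_f\mu_f$. Using $\rho_fx_f\le C$ and then the Cauchy–Schwarz inequality,
$$\dot V\le-\frac{\mu_*}{2C}\sum_f\Big[(x_f-\rho_f)^2+\sum_k(d_{f,k-1}-d_{f,k})^2\Big]\le-\frac{\mu_*}{2C(K+1)}\max_{f,\ 0\le k\le K_f}(d_{f,k}-\rho_f)^2 .$$

If $q\ne0$, compare the maximizer $\sigma(q)$ with $\lambda/\ell\in\Lambda$. Some nonempty queue $e$ must have $d_e=\sigma_e(q)\ge\lambda_e/\ell$. If $q=0$ and some $n_f>0$, then $d_{f,0}=C\ge\rho_f/\ell$. In either case, the maximum above is at least $(1/\ell-1)^2\min_f\rho_f^2$.

So $V$ is nonincreasing, and it decreases at a fixed positive rate while the state is nonzero. Since $V(1)$ is bounded uniformly over the solutions considered, they all vanish after a common time. Lemma 2 completes the proof. ∎

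### 7.2 Proof of Lemma 10

Fix $t$. For small $h>0$, every queue that is nonempty at $t$ is nonempty at $t+h$. Using $\sigma(q(t+h))$ as a candidate in the definition of $\Phi(q(t))$, we obtain
$$\frac{\Phi(q(t+h))-\Phi(q(t))}h\le\sum_{e:\,q_e(t+h)>0}\frac{q_e(t+h)-q_e(t)}h\,\log\frac{\sigma_e(q(t+h))}{\lambda_e}. \tag{16}$$

A term with $q_e(t)=0$ is at most $h^{-1}q_e(t+h)\log(1/\lambda_e)$. For a term with $q_e(t)>0$, write $\sigma_e=\sigma_e(q(t))$. By (2) and (F5), the logarithm tends to $\log(\sigma_e/\lambda_e)$, and the difference quotient lies in $[-\sigma_e-o(1),\,C]$. Since $\sigma_e\log(\lambda_e/\sigma_e)\le1$, every term has upper limit at most $1+C\log(1/\lambda_e)$.

Thus the continuous function $\Phi(q(t))$ has upper right derivative bounded above everywhere. It is therefore the sum of a linear function and a nonincreasing function. This proves the first assertion.

Letting $h\to0$ in (16) gives, almost everywhere,
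$$\frac{d\Phi}{dt}\le\sum_{(f,k):\,q_{f,k}>0}(d_{f,k-1}-d_{f,k})\log\frac{d_{f,k}}{\rho_f}.$$
Let $\varphi_f(a)=a\log(a/\rho_f)-a$, with $\varphi_f(0)=0$. Since $\varphi_f''\ge1/C$ on $(0,C]$,
$$(a-b)\log(b/\rho_f)\le\varphi_f(a)-\varphi_f(b)-\frac{(a-b)^2}{2C}\qquad\text{for }a\in[0,C],\ b\in(0,C].$$
Apply this at each nonempty queue, with $a=d_{f,k-1}$ and $b=d_{f,k}$. At an empty queue $a=b$, so the right side is zero and may be included in the sum.

The $\varphi_f$ terms then telescope along each route to $\varphi_f(x_f)-\varphi_f(d_{f,K_f})$. By convexity, this is at most $(x_f-d_{f,K_f})\log(x_f/\rho_f)$. Since $x_f-d_{f,K_f}=di_f/dt$, the lemma follows. ∎

## 8. Discussion and Future Work

The throughput optimality proved in [13] depends on the sources reading the ingress queue. Back-pressure weights telescope to a function of that queue, so it is the natural price for that scheduler. For the proportional scheduler, Lemma 10 gives the in-flight count the corresponding role. Pairing back-pressure with the in-flight count costs, in the worst case, a factor of order $K^{\alpha/(1+\alpha)}$. This factor tends to one as $\alpha\to0$, which adds robustness to the reasons given in [13] for choosing α small.

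Several questions remain. We have not optimized the constant in Theorem 4, and we do not know whether $\ell^*(2,\alpha)<1$. The construction uses interference between links, and it would be useful to know whether the same exponent occurs when the only constraints are link capacities. Finally, our results concern rule (1). Window-based rules and networks in which routes merge into shared queues need separate analysis.

## Appendix A. Justification of the Fluid Model

### A.1 Properties of the Schedulers

*Back-pressure.* For $k<K_f$, let $\delta=Q_{f,k+1}-Q_{f,k}$. A schedule π changes δ by
$$2\pi_{f,k}-\pi_{f,k-1}-\pi_{f,k+1},\qquad\text{where }\pi_{f,0}=0 .$$
Injections can only decrease δ, and they affect it only if $k=1$.

If $\delta>0$, then $(f,k)$ has negative weight and is not served, so δ does not increase. If $\delta<0$, $k>1$ and $(f,k)$ is free, then it has positive weight and is served, so δ does not decrease. By induction from the empty state, every state in $\mathcal X$ satisfies
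$$\delta\le2,\qquad\text{and also }\delta\ge-2\text{ if }k>1\text{ and }(f,k)\text{ is free}. \tag{17}$$

*Proportional scheduling.* The unit vector of queue $e$ lies in Λ. First-order optimality of $\sigma(q)$ in the direction of this vector gives $q_e/\sigma_e(q)\le|q|$.

For continuity, suppose that $q^j\to q$ and $\sigma(q^j)\to\sigma'$. The terms $\log\sigma_e$ are nonpositive. So, for every strictly positive $p\in\Lambda$ and all large $j$,
$$\sum_{e:q_e>0}q_e^j\log\sigma_e(q^j)\ge\sum_eq_e^j\log p_e .$$
Passing to the limit shows that $\sigma'$ maximizes $\sum_{e:q_e>0}q_e\log\sigma_e$ over Λ. By strict concavity, it agrees with $\sigma(q)$ on the support of $q$. This proves (2).

### A.2 Proof of Lemma 1

For each type, use three independent unit Poisson processes to generate flow arrivals, last packets and other packets. Run them with the respective clocks
$$\nu_ft,\qquad\mu_f\int_0^tX_f,\qquad(1-\mu_f)\int_0^tX_f .$$
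Up to time $rT$, all clocks are bounded by a constant multiple of $r$.

Let $A(r,\varepsilon)$ be the event that each unit process stays within $\varepsilon r$ of its mean over this range. For the proportional scheduler, require also that the martingale $\sum_{\tau\le t}\big(\pi(\tau)-\sigma(Q(\tau^-))\big)$ has norm at most $\varepsilon r$ for $t\le rT$, where $\pi(\tau)$ is the schedule used at time τ. The maximal Chernoff and Azuma inequalities show that $A(r,\varepsilon)$ has probability at least $1-e^{-c(\varepsilon)r}$ for large $r$.

It suffices to show that the approximation holds on $A(r,\varepsilon)$ for some $\varepsilon>0$ and all large $r$. If not, there are $\varepsilon_j\to0$, $r_j\to\infty$ and paths in $A(r_j,\varepsilon_j)$ whose scaled versions are at distance more than η from every fluid model solution.

The scaled cumulative rates and schedule counts are uniformly Lipschitz, up to errors $O(1/r_j)$. By the Arzelà–Ascoli theorem, they converge uniformly along a subsequence, and we may take the scaled initial states to converge as well. The scaled states then converge uniformly to a Lipschitz path satisfying (F1). The other conditions hold for the following reasons.

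- (F2) holds because $\min\{C,n/i\}$ is scale invariant and continuous away from the origin.
- For (F3), suppose that a schedule has less than maximum weight at $q(t)$. By continuity and homogeneity of the weights, it is unused in a fixed scaled neighborhood of $t$ for all large $j$.
- (F4) follows from (17).
- (F5) follows from (2) and the martingale bound.

The limit is thus a fluid model solution, which is a contradiction. ∎

### A.3 Proof of Lemma 2

We use the state-dependent form of Foster's criterion [14, Chapter 8]. Consider an irreducible countable chain, a function $V\ge0$, integers $\tau(y)\ge1$ and a constant $\varepsilon>0$. The chain is positive recurrent if
$$\mathsf E_yV(Y(\tau(y)))\le V(y)-\varepsilon\tau(y)$$
outside a finite set, and $\mathsf E_yV(Y(1))<\infty$ on that set.

Take $V(y)=|y|$, $r=|y|$ and $\tau(y)=\lceil rT\rceil$. For large $r$, Lemma 1 with horizon $T+1$ and $\eta=1/4$ gives $|Y(\tau(y))|\le r/4$ with probability at least $1-e^{-cr}$.

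In all cases, $|Y(\tau(y))|$ is at most $r$ plus a Poisson variable of mean $\tau(y)\sum_f(\nu_f+C)$. The Cauchy–Schwarz inequality on the exceptional event then gives $\mathsf E_y|Y(\tau(y))|\le r/2$ for large $r$. The criterion applies. ∎
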